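\documentclass{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Bases in which the greedy expansion minimises\\ the mean digit: An elementary proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Dettmann found a countable set of bases in which the greedy expansion
has minimal mean digit among representations with non-negative integer
digits. For the other bases he showed, under any one of three extra
conditions, that some number has a representation of smaller mean digit
than its greedy expansion. We give a short self-contained proof of this
theorem which needs none of the extra conditions. As a by-product, his
conditional lower bound on the minimal mean digit becomes unconditional.
\end{abstract}

\section{Introduction}
Fix a base $\beta>1$ and a starting index $J\in\mathbb{Z}\cup\{-\infty\}$.
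By a beta representation of $u>0$ we mean a convergent series
\begin{equation}
    u=\sum_{j=J}^\infty\frac{d_j}{\beta^j},\qquad d_j\in\mathbb{Z}_{\geq 0},
\end{equation}
with no upper bound imposed on the digits. Its remainders and partial
digit sums are
\begin{equation}
    r_k=\sum_{j>k}\frac{d_j}{\beta^j},\qquad S_k=\sum_{j\leq k}d_j,
\end{equation}
and its mean digit is $\limsup_{k\to\infty}S_k/k$. Exactly one
representation has $r_k<\beta^{-k}$ for every integer $k\geq J$. This is
the greedy or beta expansion of R\'enyi~\cite{Renyi57}, called
unrestricted when $J=-\infty$.

We ask when the greedy choice gives the smallest mean digit. In the
notation of Ref.~\cite{Dettmann25}, let $\bar{d}_J(\beta,u)$ be the infimum
of the mean digit over all representations of $u$, let
$\bar{d}^{(\beta E)}_J(\beta,u)$ be the mean digit of the beta expansion,
and put
\begin{equation}\label{e:sup}
    \bar{d}(\beta)=\sup_{u>0}\bar{d}_J(\beta,u),\qquad
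    \bar{d}^{(\beta E)}(\beta)=\sup_{u>0}\bar{d}^{(\beta E)}_J(\beta,u).
\end{equation}
Clearly $\bar{d}(\beta)\leq\bar{d}^{(\beta E)}(\beta)$.

Dettmann~\cite{Dettmann25} introduced these quantities in connection with
the stabilisation of switched linear systems, and our purpose is to
simplify the proof of his Theorem~1. The closest other work is
Ref.~\cite{CHHMPV18}, where generalised Zeckendorf decompositions of
integers are shown to minimise the number of summands precisely when the
coefficients of the recurrence are non-increasing. Different notions of
optimality are treated in Refs.~\cite{DDKL12,FS08}.

Section~\ref{s:results} states the results and compares the argument with
earlier ones. Sections~\ref{s:thm1} and~\ref{s:thm2} contain the proofs,
which do not rely on any result from the references.

\section{Results}\label{s:results}
Write $d_\beta(1)=t_1t_2\ldots$ for the beta expansion of $1$ with $J=1$,
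keeping any trailing zeros. Let $MB$ be the set of $\beta>1$ for which
$t_1\geq t_2\geq\ldots$; it contains the integers $\beta\geq2$. Let
$\rho\approx1.3247$ be the real root of $z^3-z-1$. When $J=-\infty$ we
read $\beta^{-J}$ as $\infty$.

\begin{theorem}\label{th:main}
Let $\beta>1$ and $J\in\mathbb{Z}\cup\{-\infty\}$.\\
(a) If $\beta\in\{\rho\}\cup MB$, then
$\bar{d}_J(\beta,u)=\bar{d}^{(\beta E)}_J(\beta,u)$ for all
$u\in(0,\beta^{-J})$, and $\bar{d}(\beta)=\bar{d}^{(\beta E)}(\beta)$.\\
(b) If $\beta\notin\{\rho\}\cup MB$, then some positive integer $m$ has an
unrestricted beta expansion whose digit sum (possibly infinite) exceeds
$m$. Moreover, there is $u\in(0,\beta^{-J})$ with
$\bar{d}_J(\beta,u)<\bar{d}^{(\beta E)}_J(\beta,u)$.
\end{theorem}

This contains Theorem~1 of Ref.~\cite{Dettmann25}. There, the last
assertion requires that the expansion of $m$ be finite, or that the
expansion of some integer have positive mean digit, or that $d_\beta(1)$
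be finite or have bounded runs of zeros. As in that paper, part~(b)
concerns a particular $u$ and does not compare the suprema~(\ref{e:sup}).

The proof is simpler than the original in three respects. First, an
infinite rewriting algorithm and its convergence analysis give way to an
induction on the number of terms in a finite sum
(Lemma~\ref{l:opt}). Second, the classification of the Pisot numbers
below $\sqrt2$ is not needed: we compare a few coefficients of one
polynomial instead (Lemma~\ref{l:int}). Third, a single rule
(Lemma~\ref{l:step}) replaces the three conditions and the search for
empty blocks of digits. Dettmann inserts scaled copies of $m$ into runs
of zeros, and needs a hypothesis to prevent carries. We use the same
insertions, but when a carry is imminent we trigger it with another copy
of $m$, which also costs the greedy expansion more than it costs us.

Several ingredients are borrowed. The identities~(\ref{e:rho})
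and~(\ref{e:carry}), and in substance the case $\beta>\sqrt2$ of
Lemma~\ref{l:int}, are in Ref.~\cite{Dettmann25}. The
carry~(\ref{e:carry}) goes back to Refs.~\cite{FS92,CHHMPV18}, and the
comparison of digits with $d_\beta(1)$ to Parry~\cite{Parry60}. The bound on
conjugates in Lemma~\ref{l:int} is due to Frougny and
Solomyak~\cite{FS92}. Comparing coefficients after reversing a factor is
Ljunggren's method~\cite{Ljunggren60}. The trinomial to which we apply it
was factorised by Schinzel~\cite{Schinzel62}, whose theorem plays a
similar part in Ref.~\cite{CHHMPV18}.

The remainder estimate used for part~(a) has a further consequence. Let
$F(x)=(x+1)^{x+1}/x^x$, an increasing bijection from $(0,\infty)$ to
$(1,\infty)$.

\begin{theorem}\label{th:lower}
For every $\beta>1$ we have $\bar{d}(\beta)\geq F^{-1}(\beta)$.
\end{theorem}

Theorem~3 of Ref.~\cite{Dettmann25} gives this bound for representations
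with bounded digits, assuming a conjecture on switched systems. Our proof
completes a counting heuristic mentioned there.

\section{Proof of Theorem 1}\label{s:thm1}
We use the language of making change. Call the numbers $\beta^{-j}$,
$j\in\mathbb{Z}$, \emph{coins}, and view a digit $d_j$ as $d_j$ copies of
$\beta^{-j}$. The unrestricted beta expansion of $x\geq0$ arises by
repeatedly removing the largest coin not exceeding what is left. Denote
these greedy coins by $c_1\geq c_2\geq\ldots$ and their number, the digit
sum, by $s(x)\leq\infty$. The procedure commutes with multiplication by a
coin.

An \emph{$N$-cylinder} is a non-empty set consisting of all $x$ with given
first $N$ greedy coins $c_1,\ldots,c_N$; the $0$-cylinder is $[0,\infty)$.
For $N\geq1$ it is defined by the inequalities
$c_i\leq x-c_1-\ldots-c_{i-1}<\beta c_i$, $1\leq i\leq N$, so it is an
interval
\begin{equation}\label{e:cyl}
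    [q,q'),\qquad q=c_1+\ldots+c_N,\qquad q'-q<\beta c_N.
\end{equation}
Hence $s(x)>N$ if and only if $x$ is interior to an $N$-cylinder.

\begin{lemma}\label{l:opt}
If $\beta\in\{\rho\}\cup MB$ and $x$ is a sum of at most $N$ coins, then
$s(x)\leq N$.
\end{lemma}

\begin{proof}
We use induction on $N$, the case $x=0$ being trivial. Write $x$ as a sum
of at most $N$ coins with the largest coin as large as possible, and scale
so that this coin is $\beta^{-1}$. By induction
$s(x-\beta^{-1})\leq N-1$, so we may take the other coins to be the greedy
coins of $x-\beta^{-1}$. By maximality none of them exceeds $\beta^{-1}$.
We now have $x=\sum_{j\geq1}d_j\beta^{-j}$ with $\sum_j d_j\leq N$ and
$r_k<\beta^{-k}$ for all $k\geq1$. If $x<1$, this is the greedy expansion
and we are done. If $x\geq1$, we contradict maximality by producing a coin
$\geq1$ without increasing the number of coins.

For $\beta=\rho$ we have $x-\rho^{-1}\geq1-\rho^{-1}=\rho^{-5}$, so the
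second coin is $\rho^{-j}$ with $1\leq j\leq5$. Exchange the first two
coins using
\begin{equation}\label{e:rho}
    \rho^{-1}+\rho^{-j}=\rho+\rho^{-6},\quad\rho,\quad1+\rho^{-6},\quad
    1+\rho^{-9},\quad1
\end{equation}
for $j=1,\ldots,5$ respectively.

For $\beta\in MB$, if $d_j=t_j$ for all $j$ then $x=1$ is itself a coin.
Otherwise let $k$ be the first index with $d_k\neq t_k$. Then $d_k>t_k$,
since $d_k<t_k$ and $r_k<\beta^{-k}$ would give
$x<\sum_{j\leq k}t_j\beta^{-j}\leq1$. So our coins include those on the
left of
\begin{equation}\label{e:carry}
    \sum_{j=1}^k\frac{t_j}{\beta^j}+\frac{1}{\beta^k}
    =1+\sum_{j=1}^\infty\frac{t_j-t_{j+k}}{\beta^{j+k}}.
\end{equation}
The numerators $t_j-t_{j+k}$ are non-negative and their sum telescopes to
at most $t_1+\ldots+t_k$. Exchange the left side for the right.
\end{proof}

\begin{lemma}\label{l:int}
If $s(m)\leq m$ for every positive integer $m$, then
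$\beta\in\{\rho\}\cup MB$.
\end{lemma}

\begin{proof}
Suppose first that $\beta>\sqrt2$. We may assume $\beta\notin\mathbb{Z}$.
With $t=\lfloor\beta\rfloor$ we have $\beta<t+1<\beta^2$, so the
hypothesis gives $t+1=\beta+\sum_{i=1}^t\beta^{-\ell_i}$, where the
$\ell_i\in\{1,2,\ldots,\infty\}$ are not all infinite. Rearranging,
\begin{equation}
    1=\sum_{i=1}^t\frac{1-\beta^{-\ell_i}}{\beta-1}
     =\sum_{j=1}^\infty\frac{d_j}{\beta^j},\qquad
    d_j=\#\{i:\ell_i\geq j\}.
\end{equation}
These digits are non-increasing and not constant, so $\beta^kr_k<1$ for
all $k\geq1$. They therefore form $d_\beta(1)$, and $\beta\in MB$.

Now let $\beta\leq\sqrt2$. The expansion of $2$ is $\beta^a$ or
$\beta^a+\beta^{-b}$ with $a\geq2$, and $b>a$ because
$\beta^a+\beta^{-a}>2$. In particular $\beta$ is algebraic.

\emph{No other conjugate has modulus greater than one.} For large $k$ the
expansion of $\lceil\beta^k\rceil$ is a finite sum
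$\beta^k+\sum_{j\geq1}d_j\beta^{-j}$ with $d_j\leq1$. Its value is
unchanged if $\beta$ is replaced by a conjugate $\gamma$. If $|\gamma|>1$,
it follows that $D_k=\beta^k-\gamma^k$ is bounded, and then
$D_{k+1}-\gamma D_k=(\beta-\gamma)\beta^k$ forces $\gamma=\beta$.

This excludes $2=\beta^a$, as $z^a-2$ is irreducible. Thus $\beta$ is a
root of
\begin{equation}
    P(z)=z^n-2z^b+1,\qquad n=a+b,
\end{equation}
and so is a unit. Its other conjugates $\gamma_i$ have moduli
$e^{-\theta_i}$ with $\theta_i\geq0$ and $\sum_i\theta_i=\ln\beta$. None of
them is $1/\beta$, since $\beta^{-a}+\beta^b>2$. As $\sinh$ is strictly
superadditive on $(0,\infty)$, taking real parts in the traces gives
\begin{equation}\label{e:trace}
    \operatorname{Tr}\beta-\operatorname{Tr}\beta^{-1}
    =2\sinh\Bigl(\sum_i\theta_i\Bigr)
     -2\sum_i\sinh\theta_i\cos(\arg\gamma_i)>0.
\end{equation}

\emph{The exponents are $a=2$ and $b=5$.} Let $f$ and
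$\tilde f(z)=\pm z^{\deg f}f(1/z)$ be the monic minimal polynomials of
$\beta$ and $1/\beta$, and put
$Q=P\tilde f/f=\sum_{j=0}^nw_jz^{n-j}\in\mathbb{Z}[z]$. Then $w_0=1$, and
$w_1\geq1$ because $w_1$ is the left side of~(\ref{e:trace}). Also
$Q(z)Q(1/z)=P(z)P(1/z)$. Hence $Q(1)=0$, and the sums
$A_h=\sum_jw_jw_{j+h}$ satisfy
\begin{equation}
    A_0=6,\quad A_a=A_b=-2,\quad A_n=1,\quad A_h=0\text{ for other }h>0.
\end{equation}
From $A_n=1$ we get $w_n=1$. Since $w_0+w_1+w_n\geq3$, $\sum_j w_j=0$ and
$\sum_j w_j^2=6$, we must have $w_1=1$, and the remaining non-zero
coefficients are three copies of $-1$. As $A_{n-1}=w_{n-1}+1=0$, their
indices are $k,l,n-1$ with $2\leq k<l\leq n-2$. Writing $[\,\cdot\,]$ for
an indicator, we find
\begin{align*}
    A_{n-2}&=-1-[k=2]-[l=n-2],\\
    A_1&=-[k=2]+[l=k+1]+[l=n-2].
\end{align*}
The first is negative, hence equals $-2$. So $a=2$, and exactly one of
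$k=2$ and $l=n-2$ holds. Then $A_1=0$ gives $k=2$, $l=3$, that is,
$Q=z^n+z^{n-1}-z^{n-2}-z^{n-3}-z+1$. As $|P|=|Q|$ on the unit circle and
both vanish at $1$, we get $b-a=|P'(1)|=|Q'(1)|=3$. So
$\beta^2+\beta^{-5}=2$. By strict convexity the only positive solutions
of this equation are $1$ and $\rho$.
\end{proof}

The last lemma says that, from any starting point, we can make the greedy
expansion spend one more coin than we do.

\begin{lemma}\label{l:step}
Let $m$ be a positive integer with $s(m)>m$, and choose an integer $p$ with
$x=m\beta^{-p}<\min(1,\beta-1)$. There is a coin $\varepsilon<1$ with the
following property. For every $r\geq0$ there is a pair
$(v,n)\in\{(0,0),(x,m),(\varepsilon x,m)\}$ such that
$I=[r+v,r+v+\varepsilon^2]$ lies both in $[r,r+1)$ and in an
$(n+1)$-cylinder.
\end{lemma}

\begin{proof}
Since $s(x)>m$, we can choose the coin $\varepsilon$ so small that
$[x-\varepsilon,x+\varepsilon]$ lies in an $m$-cylinder,
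$[x,x+2\varepsilon]$ lies in an $(m+1)$-cylinder, and
$x+\varepsilon<\min(1,\beta-1)$. Then $I\subset[r,r+1)$ for each choice
of $v$.

If $r<\varepsilon$, take $v=x$, so that $I\subset[x,x+2\varepsilon]$.

If $r\geq\varepsilon$ and $(r,r+\varepsilon^2]$ contains no coin, take
$v=0$. All points of $I$ have the same first greedy coin.

If $r\geq\varepsilon$ and $(r,r+\varepsilon^2]$ contains a coin $c$, take
$v=\varepsilon x$. Then
\[
    I-c\subset\varepsilon\,[x-\varepsilon,x+\varepsilon]
    \subset[0,(\beta-1)c).
\]
So all points of $I$ have first greedy coin $c$, followed by the same $m$
coins.
\end{proof}

\noindent{\bf Proof of Theorem~\ref{th:main}:}\\
(a) Take any representation of $u$ with finite mean digit. Then
$d_j=O(j)$, so
\begin{equation}\label{e:tail}
    r_k=O(k\beta^{-k}),\qquad k\to\infty.
\end{equation}
The number $u-r_k$ is a sum of $S_k$ coins, so by Lemma~\ref{l:opt} it is
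not interior to an $S_k$-cylinder. If $u$ lies in an $S_k$-cylinder
$[q,q')$, we thus have $u-r_k\leq q$. Hence any greedy coin of $u$ after the
first $S_k$ is at most $r_k$. By~(\ref{e:tail}), only $O(\log k)$ positions
$j\leq k$ have $\beta^{-j}\leq r_k$, and each holds a greedy digit less than
$\beta$. So the digits of the unrestricted expansion up to position $k$ sum
to at most $S_k+O(\log k)$, and this expansion has minimal mean digit.

For $u<\beta^{-J}$ the unrestricted expansion is also the expansion
starting at $J$, which proves the first claim. For finite $J$, the greedy
digits after $d_J$ depend only on $u$ modulo $\beta^{-J}$. So for every $J$
the supremum defining $\bar{d}^{(\beta E)}(\beta)$ may be taken over
$0<u<\beta^{-J}$, and the second claim follows.

\medskip\noindent
(b) Lemma~\ref{l:int} provides $m$. Take $x$ and $\varepsilon$ from
Lemma~\ref{l:step} and put $\delta=\varepsilon^2=\beta^{-L}$. Starting from
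$u_0=n_0=0$, we construct nested intervals $I_i=[u_i,u_i+\delta^i]$ such that
$u_i$ is a sum of $n_i$ coins and $I_i$ lies in an $(n_i+i)$-cylinder.
Given $I_i$, let $q$ be the left endpoint of that cylinder, apply
Lemma~\ref{l:step} to $r=(u_i-q)/\delta^i$, and set
\begin{equation}
    u_{i+1}=u_i+\delta^iv,\qquad n_{i+1}=n_i+n.
\end{equation}
Then $I_{i+1}\subset I_i$, and $I_{i+1}-q=\delta^iI$ lies in an
$(n+1)$-cylinder. So $n+1$ further greedy coins are constant on $I_{i+1}$,
as required.

The limit $u=\lim u_i$ lies in every $I_i$, and in particular in
$I_1=[x,x+\delta]\subset(0,1)$. Put $\nu=\limsup n_i/(Li)\leq m/L$. The
coins added in passing from $u_i$ to $u$ are smaller than $\delta^i$, so the
representation we have built has $S_k\leq n_i$ for $L(i-1)<k\leq Li$. Its
mean digit is therefore at most $\nu$. On the other hand, $I_i$ has length
$\beta^{-Li}$, so by~(\ref{e:cyl}) the first $n_i+i$ greedy coins of $u$
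occupy positions $j\leq Li$. The unrestricted expansion of $u$ thus has
mean digit at least $\nu+1/L$. This settles $J=-\infty$. For finite $J$,
replace $u$ by $\beta^{-J}u$, which shifts both digit sequences and changes
neither mean. \qed

\section{Proof of Theorem 2}\label{s:thm2}
Let $0<\alpha<F^{-1}(\beta)$ and take $J=1$. For $0<z<1$, the number of
words $d_1\ldots d_k$ with $S_k\leq\alpha k$ is at most
\begin{equation}
    \sum_{d_1,\ldots,d_k\geq0}z^{S_k-\alpha k}=z^{-\alpha k}(1-z)^{-k},
\end{equation}
which equals $F(\alpha)^k$ at $z=\alpha/(1+\alpha)$. Let $E_k$ be the set of
points within $k^2\beta^{-k}$ of the value of such a word. Its Lebesgue
measure is at most $2k^2(F(\alpha)/\beta)^k$, which tends to zero. If
$\bar{d}_1(\beta,u)<\alpha$, then~(\ref{e:tail}), which holds in any base,
shows that $u\in E_k$ for all large $k$. Such $u$ therefore form a null
set. The same holds for every finite $J$ by scaling, and for $J=-\infty$ by
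taking a countable union. Hence $\bar{d}(\beta)\geq\alpha$, and we let
$\alpha$ increase to $F^{-1}(\beta)$. \qed

\end{document}
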